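\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}

\title{Bessel matrices and the classification of arrays with round minors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider arrays of positive rational numbers, indexed by a sector of the
lattice, whose cross ratio $a_{i+1,j}a_{i,j+1}/(a_{ij}a_{i+1,j+1})$ is a
rational function of $i$ and $j$. We classify those whose contiguous minors are
nonzero and have only prime factors of size $O(|i|+|j|)$, uniformly in the order
of the minor. Up to symmetries there are exactly four families, and each has a
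product formula for its minors. The first contains the coefficient matrices of
the Bessel and reverse Bessel polynomials. The other three provide strictly
totally positive matrices whose bidiagonal factorizations can be computed with
high relative accuracy. Exact examples are given.
\end{abstract}

\section{Introduction}

Matrices whose entries are quotients of factorials are common in approximation
theory, combinatorics and the theory of special functions. Two examples are the
coefficient matrices of the Bessel polynomials and of the reverse Bessel
polynomials, with entries
\begin{equation}\label{bessel}
\frac{(i+j)!}{2^j(i-j)!\,j!}\qquad\text{and}\qquad
\frac{(2i-j)!}{2^{i-j}(i-j)!\,j!},\qquad 0\le j\le i .
\end{equation}
Delgado, Orera and Pe\~na \cite{DOP} carried out the Neville elimination (NE) of
both matrices and found that the pivots are products of linear functions of the
indices. They deduced that the collocation matrices of these polynomials at
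increasing positive nodes are \emph{strictly totally positive} (STP), which
means that every minor is positive. The algorithms of Koev \cite{K1,K2} then
give eigenvalues, singular values and inverses with high relative accuracy
(HRA). Many classes of matrices have been treated in this way, one at a time,
and the usual starting point is a product formula for minors.

Here we ask which matrices have such formulas. The standard experimental test is
to compute some minors and see whether they are \emph{round}, that is, whether
they have only small prime factors (cf.\ \cite{Ku}). We determine all the arrays
whose contiguous minors are nonzero and pass this test, in the sense of
Definition~\ref{def}, among the arrays of positive rational numbers whose cross
ratio is a rational function of the indices. This class contains the positive
hypergeometric terms in two variables over $\Q$, as well as Vandermonde arrays
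such as $(i^j)$. No formula for the minors is assumed. The answer,
Theorem~\ref{main}, consists of four families.

The determinants of the first family are instances of a lemma of Krattenthaler
\cite[Lemma~3]{ADC}, who estimated that this lemma covers about 80\% of the
evaluations met in practice. In our setting there are precisely three further
families. One is given by another determinant of Krattenthaler
\cite[Theorem~10]{Kr}, which arose from the enumeration of plane partitions and
was later proved by condensation in \cite{AE}. One is a second difference of the
Cauchy matrix. The last gives the evaluation \eqref{newdet}, which we have not
found in the literature. The main point of this paper is that the list is
complete. A related classification, with orthogonality in place of roundness,
was obtained for hypergeometric polynomials in \cite{BGS}. We do not treat
$q$-analogues, nor arrays for which only some of the contiguous minors factor
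(see \cite{ERR,ADC} for examples).

Section~2 collects notation and known results. Section~3 defines round arrays,
states the classification and proves its easy half. In Section~4 we pass from
small primes to small linear factors. In Section~5 we prove that the factors
with a given direction depend linearly on the order of the minor, and we
determine them. Section~6 combines the directions and completes the proof.
Section~7 contains the consequences for accurate computation, and examples.

\section{Auxiliary results}

A \emph{block} of an array $(a_{ij})$ is a submatrix with consecutive rows
$r,\dots,r'$ and consecutive columns $s,\dots,s'$, where $r'-r=s'-s=k$. Its
determinant is a \emph{contiguous minor}. We denote its centre by $(X,Y)$ and
put $\kappa=k/2$, so that
\[
r=X-\kappa,\qquad r'=X+\kappa,\qquad s=Y-\kappa,\qquad s'=Y+\kappa .
\]
Let $\tau_k(X,Y)$ be the contiguous minor of order $k$ with centre $(X,Y)$, and
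let $\tau_0=1$. For a function $F(X,Y)$ we write
\[
F^+=F(X+\tfrac12,Y+\tfrac12)F(X-\tfrac12,Y-\tfrac12),\qquad
F^-=F(X+\tfrac12,Y-\tfrac12)F(X-\tfrac12,Y+\tfrac12).
\]
The Desnanot--Jacobi identity (see \cite[Proposition~10]{ADC}) states that
$\tau_{k+1}\tau_{k-1}=\tau_k^+-\tau_k^-$. When the minors are nonzero we define
\[
U_k=\frac{\tau_k^-}{\tau_k^+},\qquad
V_k=1-U_k=\frac{\tau_{k+1}\tau_{k-1}}{\tau_k^+}.
\]
The function $U_1=a_{r's}a_{rs'}/(a_{rs}a_{r's'})$ is the \emph{cross ratio} of
the array. It determines all the $U_k$ through
\begin{equation}\label{rec}
U_0=1,\qquad U_{k+1}U_{k-1}=U_k^+\,V_k^-/V_k^+\quad(k\ge1),
\end{equation}
which is a form of the $Y$-system of type $A$ (see \cite{KNS}). Scaling rows or
columns does not change $U_k$. Transposition exchanges $X$ and $Y$. Reversing
the order of the rows replaces $U_k(X,Y)$ by $1/U_k(-X,Y)$, and similarly for
the columns. These operations and the rational translations of $(X,Y)$ will be
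called \emph{symmetries}.

Let $V(r,r';s,s')$ be the value of $V_k$ on a block. By the definition of $V_k$
and induction,
\begin{equation}\label{prod}
\det(a_{i+l,j+l'})_{0\le l,l'<n}
=\prod_{k=0}^{n-1}\Bigl(a_{i+k,j+k}\prod_{l=0}^{k-1}V(i+l,i+k;j+l,j+k)\Bigr).
\end{equation}
A matrix $A=(a_{ij})_{0\le i,j<n}$ is STP if and only if its contiguous minors
are positive (Fekete's criterion, see \cite{A}). In that case the pivots of the
NE of $A$ and $A^T$ are quotients of contiguous minors \cite{GP}. By
\eqref{prod} they are the numbers
\begin{equation}\label{piv}
\pi_{ij}=a_{ij}\prod_{l=1}^{\min(i,j)}V(i-l,i;j-l,j).
\end{equation}
The bidiagonal factorization $\mathcal{BD}(A)$ has entries $\pi_{ii}$ on the
diagonal, $\pi_{ij}/\pi_{i-1,j}$ below it and $\pi_{ij}/\pi_{i,j-1}$ above it.
If $\mathcal{BD}(A)$ is known with HRA, then the eigenvalues, the singular
values and the inverse of $A$ can be computed with HRA \cite{K1,K2}.

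We shall use Hilbert's irreducibility theorem, the prime number theorem for
arithmetic progressions, and the following known results.

\begin{theorem}\label{known}
\begin{itemize}
\item[(i)] (Nagell \cite{N}) If $G\in\Z[t]$ is irreducible over $\Q$ and
$\deg G\ge2$, then the greatest prime factor of $G(1)\cdots G(T)$, divided by
$T$, tends to infinity.
\item[(ii)] (Stewart \cite{St}) If $a>b>0$ are coprime integers, then the
greatest prime factor of $a^k-b^k$ is not $O(k)$.
\item[(iii)] (Mason--Stothers \cite{Sto}) If $P+R=Q$ for coprime complex
polynomials in one variable, not all constant, then their degrees are smaller
than the number of distinct zeros of $PQR$.
\item[(iv)] (Kronecker) A sequence $(f_k)_{k\ge0}$ in a field satisfies a linear
recurrence with constant coefficients if $\det(f_{i+j})_{0\le i,j<n}=0$ for all
large $n$.
\item[(v)] (Boyd \cite{B}) If a nonzero Laurent polynomial $\Pi$ in several
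variables has integer coefficients and $\log|\Pi|$ has mean value zero on the
unit torus, then $\pm\Pi$ is a monomial times a product of cyclotomic
polynomials evaluated at monomials.
\end{itemize}
\end{theorem}

For a Laurent polynomial $h$, let $\|h\|$ be the sum of the absolute values of
its coefficients. The next estimate is of a classical type (cf.\ \cite{BV}).

\begin{lemma}\label{jensen}
Let $0\ne h\in\Z[z,z^{-1}]$ have its exponents in $[-N,N]$ and a zero of order
$M\ge1$ at $z=1$. Then $M^2\le\pi e^2N\log\|h\|$.
\end{lemma}

\begin{proof}
We have $M\le2N$ and $|h(e^{i\theta})|\le\|h\|$. For $|\theta|\le M/(e^2N)$,
Taylor's formula gives
$|h(e^{i\theta})|\le\|h\|(N|\theta|)^M/M!\le\|h\|e^{-M}$. So the mean of
$\log|h|$ on the unit circle is at most $\log\|h\|-M^2/(\pi e^2N)$. By Jensen's
formula this mean is nonnegative.
\end{proof}

\section{Round arrays}

Let $\Omega$ be an open convex sector of the plane with vertex at the origin.
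Let $\Omega(C)$ be the set of its points at distance greater than $C$ from its
boundary. Working in a sector allows us to include triangular matrices such as
\eqref{bessel}.

\begin{definition}\label{def}
An array of positive rational numbers $a_{ij}$, indexed by the lattice points of
some $\Omega(C_0)$, is \emph{admissible} if its cross ratios are the values of a
rational function over $\Q$ whose denominator does not vanish at the
corresponding points. It is \emph{round} if, moreover, there is a constant $C$
such that, for every $k\ge1$ and every lattice point $(i,j)\in\Omega(Ck)$, the
minor $\det(a_{i+l,j+l'})_{0\le l,l'<k}$ is nonzero and its numerator and
denominator have no prime factor larger than $C(|i|+|j|)$.
\end{definition}

We now introduce four families of functions $U_k=P/Q$.

\medskip\noindent\textbf{(I)} Let $\nu\in\{1,2\}$, and let $\xi,\zeta$ be
$\nu$-th powers of polynomials over $\Q$ of degree at most one. Put
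\begin{gather*}
P=(r^\nu-\xi(s))(r'^{\,\nu}-\zeta(s')),\qquad
Q=(r'^{\,\nu}-\xi(s))(r^\nu-\zeta(s')),\\
Q-P=(r'^{\,\nu}-r^\nu)(\xi(s)-\zeta(s')).
\end{gather*}
We also allow $\zeta=\infty$, which means that the factors containing $\zeta$
are deleted.

\medskip\noindent\textbf{(II)} Put
\[
P=(r+s)(2r-s)(2s-r),\quad Q=(r+s')(2r'-s)(2s'-r),\quad Q-P=k(r+2r')(s+2s').
\]

\noindent\textbf{(III)} For nonzero rationals $\lambda,\mu$ let
\begin{equation}\label{uv}
u=\lambda X+\mu Y,\qquad v_1=\frac{\lambda+\mu}2,\qquad
v_2=\frac{\lambda-\mu}2,\qquad \delta=\lambda\mu=v_1^2-v_2^2,
\end{equation}
and put
\[
P=(u^2-v_1^2(k+1)^2)(u^2-v_2^2),\quad Q=(u^2-v_2^2(k+1)^2)(u^2-v_1^2),\quad
Q-P=\delta k(k+2)u^2 .
\]

\noindent\textbf{(IV)} Put
\[
P=s(r-2s)(r'+2s'),\qquad Q=s'(r'-2s)(r+2s'),\qquad Q-P=kr'(2r'-r).
\]

For $k=1$, family (I) gives the cross ratio of any kernel $a(X,Y)$ with
\[
\frac{a(X,Y+1)}{a(X,Y)}=\frac{X^\nu-\xi(Y)}{X^\nu-\zeta(Y+1)}.
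\]
Families (II), (III) and (IV) give the cross ratios of
\[
\frac{\Gamma(X+Y)}{\Gamma(2X-Y+1)\Gamma(2Y-X+1)},\qquad
\frac{u}{(u^2-v_1^2)(u^2-v_2^2)},\qquad
\frac{Y^X\,\Gamma(Y-X/2)}{\Gamma(Y+X/2+1)} .
\]
The following result evaluates the contiguous minors in all four families by
condensation.

\begin{proposition}\label{conv}
The functions (I)--(IV) satisfy \eqref{rec}. Hence, if a matrix with nonzero
entries has one of these cross ratios, and $P$, $Q$, $Q-P$ do not vanish on its
blocks with $k\ge1$, then its contiguous minors are nonzero and are given by
\eqref{prod} with $V=(Q-P)/Q$.
\end{proposition}

\begin{proof}
In all cases $P=Q$ for $k=0$. With $R=Q-P$, the right side of \eqref{rec} is
$P^+R^-/(Q^-R^+)$. A function $F$ of $(r,s)$ or of $(r',s')$ satisfies
$F_{k+1}F_{k-1}=F_k^+$. A function of $(r,s')$ or of $(r',s)$ satisfies
$F_{k+1}F_{k-1}=F_k^-$. A function of $(X,k)$ or of $(Y,k)$ satisfies $F^+=F^-$.
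In (I), (II) and (IV) the factors of $P$, $Q$ and $R$ are of these three kinds,
respectively. In (III) the polynomials $P,Q,R$ have the additional factors
$u^-,u^+,u^2$, which contribute $(u^-/u^+)^2$ to both sides. The last assertion
follows by induction on $k$.
\end{proof}

Our main theorem says that these families account for all round arrays.

\begin{theorem}\label{main}
Let $(a_{ij})$ be an admissible array.
\begin{itemize}
\item[(i)] If it is round then, up to symmetries, $U_k$ is given for all
$k\ge0$ by one of the formulas (I)--(IV), and $Q-P$ does not vanish identically
for any integer $k\ge1$.
\item[(ii)] Conversely, assume that $U_1$ is given, up to symmetries, by such a
formula, and that the primes occurring in $a_{ij}$ are $O(|i|+|j|)$. Then the
array is round on a subsector of $\Omega$.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of (ii)]
The polynomials $P$, $Q$ and $Q-P$ are products of fixed linear functions of
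$(r,s,k)$ over $\Q$. On a suitable subsector $\Omega'$, and for large $C$, none
of them vanishes for $(r,s)\in\Omega'(Ck)$, and there they are $O(|r|+|s|)$.
Now apply Proposition~\ref{conv}.
\end{proof}

Part (i) is proved in Sections 4--6, where the array is assumed to be round.

\begin{remark}
The constant $C$ cannot be allowed to depend on $k$. For $a_{ij}=1+1/(i+j)$, the
minor of order $k$ at $(i,j)$ is a Cauchy determinant times $1+k(i+j+k-1)$. Its
prime factors are $O(i+j)$ for each fixed $k$, but by Dirichlet's theorem the
array is not round on any sector.
\end{remark}

\section{Linear factors and their directions}

Implied constants are independent of $k$ unless otherwise indicated. The first
lemma turns the arithmetic hypothesis into an algebraic one.

\begin{lemma}\label{arith}
There is a constant $C_1$ such that, for $k\ge1$, each of $U_k$ and $V_k$ is a
nonzero constant times a product of integer powers of polynomials
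$\lambda r+\mu s+c$ with integer coefficients satisfying
$|\lambda|,|\mu|\le C_1$ and $|c|\le C_1k$.
\end{lemma}

\begin{proof}
Let $F$ be $U_k$ or $V_k$. After enlarging $C$, induction with \eqref{rec} shows
that $F$ is a rational function of $(r,s)$ that is finite and nonzero at the
lattice points of $\Omega(Ck)$. Its values there involve no prime larger than
$C(|r|+|s|)$.

Let $G\in\Z[r,s]$ be a primitive irreducible factor of the numerator or the
denominator of $F$. Consider a lattice ray $x_0+te$, $t=1,2,\dots$, with
$e\in\Omega$, on which $G$ is coprime to the other factors. For a given $e$ this
excludes finitely many lines. Taking resultants, we see that a large prime
dividing $G(x_0+te)$ divides the value of no other factor. Such a prime is
therefore at most $C|e|_1t$ plus a constant independent of $t$.

If $\deg G\ge2$, choose $e$ so that $G$ keeps its degree on the ray. By
Hilbert's theorem we can choose $x_0$ so that it also stays irreducible. This
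contradicts Theorem~\ref{known}(i). Hence $G=\lambda r+\mu s+c$. If
$e=(e_1,e_2)$ and $\lambda e_1+\mu e_2\neq0$, choose $x_0$ with $G(x_0)$ coprime
to this number. Dirichlet's theorem then gives
$|\lambda e_1+\mu e_2|\le C|e|_1$. Two fixed independent vectors $e$ bound
$\lambda$ and $\mu$.

It remains to bound $c$. It suffices to do so for the factors of
$F(r+1,s)/F(r,s)$ and $F(r,s+1)/F(r,s)$. Indeed, among the factors of $F$ with
given $(\lambda,\mu)$, one with extreme $c$ survives in one of these quotients,
possibly shifted by one step. Each quotient has the form
$\pm\prod\ell^{\,n_\ell}$, with nonproportional primitive linear polynomials
$\ell$ and $n_\ell\ne0$. Let $\rho$ be the largest absolute value of their
constant terms.

Fix a small $\varepsilon>0$. If $\rho/k$ is large, then $\Omega(Ck)$ contains a
disc of radius comparable to $\rho$ on which $|r|+|s|\le\varepsilon\rho$. On
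this disc $\rho/2\le\max|\ell|\le2\rho$. The affine functions $\pm\ell$ have a
bounded number of gradients, so their maximum is affine on each of a bounded
number of convex pieces. Hence a single $|\ell|$ is strictly the largest on a
subdisc of radius comparable to $\rho$. On a suitable horizontal or vertical
segment of this subdisc, $|\ell|$ runs through consecutive terms of a primitive
arithmetic progression with bounded difference, and the number of terms is
comparable to $\rho$. For large $\rho$ one of them is prime. This prime cannot
cancel, since the other factors are nonzero and smaller. It is at least
$\rho/2$, which contradicts roundness when $\varepsilon$ is small.
\end{proof}

Thus only finitely many directions $d$ occur among the linear factors. For each
of them we fix a form $u=u_d=\lambda X+\mu Y$ and use the notation \eqref{uv}.
We scale $u$ so that $v_1,v_2$ are integers and every factor of direction $d$ is
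proportional to $u-n$, with $n\in\Z$ and $n=O(k)$. We call $d$ \emph{oblique} if
$\delta\ne0$ and \emph{axial} otherwise.

Let $U_{k,d}(u)$ and $V_{k,d}(u)$ be the quotients of monic polynomials formed by
the factors of direction $d$. By unique factorization, \eqref{rec} holds in each
direction:
\begin{equation}\label{recd}
U_{k+1,d}\,U_{k-1,d}=U_{k,d}^+\,V_{k,d}^-/V_{k,d}^+ .
\end{equation}
Here $F^+=F(u+v_1)F(u-v_1)$ and $F^-=F(u+v_2)F(u-v_2)$. We encode the zeros and
poles by
\[
f_k=\sum_n(\operatorname{ord}_nU_{k,d})z^n,\qquad
g_k=\sum_n(\operatorname{ord}_nV_{k,d})z^n,\qquad c_i=z^{v_i}+z^{-v_i},
\]
so that \eqref{recd} becomes
\begin{equation}\label{recf}
f_{k+1}+f_{k-1}=c_1f_k+(c_2-c_1)g_k .
\end{equation}

The \emph{degree} of a rational function will mean the degree of its numerator
minus that of its denominator. Its \emph{top form} is the quotient of their
highest homogeneous parts. Along a line $u=\text{const}$ with parameter
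$t\to\infty$, each of $U_k/U_{k,d}$ and $V_k/V_{k,d}$ is asymptotic to a
constant times $t$ raised to its degree, and the constant does not depend on the
line. Since $U_k+V_k=1$, we obtain the following principle, which is familiar
from the study of pencils of line arrangements (cf.\ \cite{FY}).

\medskip\noindent\textbf{(L)} \emph{If $U_{k,d}\ne1$ and $U_k/U_{k,d}$ has
degree zero, with limit $c$ along these lines, then $V_k/V_{k,d}$ has degree
zero and $V_{k,d}$ is proportional to $1-cU_{k,d}$. The same holds with $U$ and
$V$ exchanged.}

\medskip\noindent In this situation Theorem~\ref{known}(iii) gives
$\|f_k\|,\|g_k\|=O(k)$. We use (L) first to find the behaviour of $U_k$ at
infinity.

\begin{lemma}\label{top}
The top form of every $U_k$ is $1$.
\end{lemma}

\begin{proof}
Let $\Theta$ be the top form of $U_1$. By \eqref{rec}, that of $U_k$ is
$\Theta^k$. If $\Theta$ is constant then it is positive, because the entries are
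positive. After reversing the rows if necessary, there are three cases to
exclude.

Suppose that $\deg\Theta<0$. Then $V_k$ has top form $1$, and it has a pole in
some direction $d$. By (L), $1-V_{k,d}$ has the same degree as $U_k$, which is
at most $-k$. So $g_k\ne0$ has a zero of order at least $k$ at $z=1$. For large
$k$ this contradicts Lemma~\ref{jensen}.

Suppose that $\Theta$ is nonconstant of degree zero. The top form of $V_3$ is
$1-\Theta^3$, which vanishes at a value of $Y/X$ where $\Theta=e^{2\pi i/3}$.
This value is not real, contrary to Lemma~\ref{arith}.

Suppose that $\Theta\in(0,1)$ is constant. If $U_{1,d}=1+cu^{-m}+\cdots$ with
$c\ne0$, then (L) and \eqref{recd} give by induction
\[
U_{k,d}=1+kc\,u^{-m}+\cdots,\qquad
V_{k,d}=1-\frac{kc\,\Theta^k}{1-\Theta^k}\,u^{-m}+\cdots .
\]
The last coefficient is a nonzero integer and tends to zero, which is
impossible. Hence $U_1=\Theta$ and $V_k=1-\Theta^k$. By roundness the primes
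occurring in $1-\Theta^k$ are $O(k)$, contrary to Theorem~\ref{known}(ii).
\end{proof}

So $U_k=\prod_dU_{k,d}$, and each factor tends to $1$ at infinity. For $k\ge1$
let $D_k\ne\emptyset$ be the set of directions with $U_{k,d}\ne1$, and let
$m_k=-\deg V_k$. For $d\in D_k$, (L) shows that $V_{k,d}$ is proportional to
\[
1-U_{k,d}=\gamma_{k,d}\,u^{-m_k}+\cdots,\qquad \gamma_{k,d}\ne0 .
\]
For $d\notin D_k$ the function $V_{k,d}$ is a polynomial, and we put
$\gamma_{k,d}=0$. Computing the top form of $V_k$ in two ways gives
\begin{equation}\label{topV}
\sum_d\gamma_{k,d}\,u_d^{-m_k}=\text{const}\cdot\prod_du_d^{\deg V_{k,d}} .
\end{equation}
We write $\Delta y_k=y_{k+1}-y_k$ and $\Delta_2y_k=y_{k+1}-2y_k+y_{k-1}$. The
next lemma shows that the directions stabilize.

\begin{lemma}\label{stab}
There are $k_0$, $D$ and $m$ such that, for $k\ge k_0$, we have $D_k=D$,
$m_k=m$, and $V_{k,d}=1$ for every oblique $d\notin D$. Moreover, one of the
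following holds for $k\ge k_0$ and $d\in D$:
\begin{itemize}
\item[(A)] $m=1$, $k_0=1$ and $\gamma_{k,d}=k\gamma_{1,d}$;
\item[(B)] $m=2$, all directions in $D$ are oblique, and
$\gamma_{k,d}=\delta_d\,\epsilon(k)$ for one monic quadratic polynomial
$\epsilon$;
\item[(C)] $m\ge2$, $D$ consists of one axial direction, and
$\gamma_{k,d}=k\gamma_{1,d}$.
\end{itemize}
\end{lemma}

\begin{proof}
Once $D_k$ is constant, the assertion on oblique $d\notin D$ follows from
\eqref{recf}. For a rational function $F(u)$ we have
$\log(F^-/F^+)=\delta(\deg F)u^{-2}+O(u^{-3})$. So, by \eqref{recd}, the
coefficient of $u^{-1}$ in $\log U_{k,d}$ is proportional to $k$. If $m_1=1$,
this gives (A).

Let $m_1\ge2$, so that all these coefficients vanish. For oblique $d$, denote
the coefficient of $u^{-2}$ in $\log U_{k,d}$ by $-\delta_d\epsilon_{k,d}$. Then
\begin{equation}\label{eps}
\Delta_2\epsilon_{k,d}=-\deg V_{k,d}.
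\end{equation}
We have $\epsilon_{k,d}\ne0$ exactly when $d\in D_k$ and $m_k=2$, and in that
case $\Delta_2\epsilon_{k,d}=2$. For axial $d$, \eqref{recd} shows that
$U_{k,d}$ is a product of $k$ consecutive shifts of $U_{1,d}$.

Suppose first that $D_1$ contains an axial direction $d_0$. Then $m_k=m_1$ and
$\gamma_{k,d_0}=k\gamma_{1,d_0}$ for all $k$. If $m_1\ge3$, all $\epsilon_{k,d}$
vanish, so by \eqref{eps} no $D_k$ contains an oblique direction.

Suppose next that $D_1$ contains no axial direction, so that no $D_k$ does.
Summing \eqref{eps} over the oblique directions gives
$\Delta_2\sum_d\epsilon_{k,d}\ge m_k\ge2$. Hence $\sum_d\epsilon_{k,d}\to\infty$.
Between consecutive zeros $k_1<k_2$ we have $\epsilon_{k,d}=(k-k_1)(k-k_2)\le0$.
So some $\epsilon_{k,d_0}$ has only finitely many zeros. For large $k$ it is a
monic quadratic polynomial, and $m_k=2$.

Now consider either situation in which $m_k=2$ for large $k$. The exponents on
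the right of \eqref{topV} are at least $-2$ and add up to $-2$, so they are
bounded. Hence each ratio $\gamma_{k,d}/\gamma_{k,d_0}$ takes finitely many
values, and $\Delta_2\gamma_{k,d}$ is bounded. The bounds
$\gamma_{k,d}=O(|\gamma_{k,d_0}|)$ and $\Delta_2\gamma_{k,d}=O(1)$, used on an
interval of length $|\gamma_{k,d_0}|^{1/2}$, give
$\Delta\gamma_{k,d}=O(|\gamma_{k,d_0}|^{1/2})$. So the increments of the ratios
tend to zero, and the ratios are eventually constant. In particular $D_k=D$ for
large $k$. Since $\Delta_2\gamma_{k,d}=2\delta_d$ for $d\in D$, either (B) holds
or all directions in $D$ are axial.

Finally, if all directions in $D$ are axial, the right side of \eqref{topV} is a
monomial in $X$ and $Y$. So $D$ has one element, and (C) holds.
\end{proof}

\section{Factors with a single direction}

Fix $d\in D$ and write $W_k=U_{k,d}$ and $\gamma(k)=\gamma_{k,d}$. So far, the
number of zeros and poles of $W_k$ could grow with $k$, and they could move
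irregularly. The following proposition excludes this.

\begin{proposition}\label{linear}
There are pairwise coprime polynomials $P,Q,R\in\Q[u,k]$, each a product of
factors $u-\omega k-b$ with $\omega,b\in\Q$, such that $Q=P+\gamma R$ and
$W_k=P/Q$ for all $k\ge k_0$.
\end{proposition}

\begin{proof}
\emph{Step 1: the power sums are polynomials in $k$.} Consider the integers
\[
S_j=\sum_n(\operatorname{ord}_nW_k)n^j,\qquad
T_j=\sum_n(\operatorname{ord}_n(1-W_k))n^j .
\]
For fixed $j$ they are $O(k^{j+1})$. We have $S_j=0$ for $j<m$, $S_m=m\gamma$
and $T_0=-m$. From \eqref{recf},
\begin{equation}\label{R1}
\Delta_2S_j=-j(j-1)\delta\,T_{j-2}+(\text{a linear combination of }
S_0,\dots,S_{j-2},T_0,\dots,T_{j-4}),
\end{equation}
where no $T_i$ occurs if $d$ is axial. Also
$\log W_k=-\sum_{j\ge1}S_ju^{-j}/j$ and
$1-W_k=\gamma u^{-m}\exp(-\sum_{j\ge1}T_ju^{-j}/j)$. Comparing the two
expansions gives, for $n\ge1$,
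\begin{equation}\label{R2}
\frac{S_{n+m}}{n+m}=-\frac{\gamma\,T_n}{n}+(\text{a polynomial in }
\gamma,T_1,\dots,T_{n-1}).
\end{equation}
Assume that the $T_j$ with $j<n$ and the $S_j$ with $j<n+m$ are polynomials for
$k\ge k_0$. In cases (A) and (C), \eqref{R1} shows that $S_{n+m}$ is a
polynomial. By \eqref{R2}, $T_n$ is then a rational function with integer
values, hence a polynomial.

In case (B), \eqref{R1} and \eqref{R2} show that $y=T_n$ satisfies
\begin{equation}\label{ode}
\Delta_2(\gamma y)=n(n+1)\delta\,y+\phi(k),\qquad k>k_0,
\end{equation}
with a polynomial $\phi$. Choose an integer $A\ge\max(n+1,\deg\phi)$. Suppose
that $\Delta^iy=O(k^{A-i})$ for $i\le I$, which is true for $I=0$. Then
$\Delta^i(\gamma y)=O(k^{A+2-i})$ for $i\le I+2$. This follows from \eqref{ode}
for $i\ge2$, and by summation for $i=1$. Leibniz's rule for the product of
$\gamma y$ and $1/\gamma$ now gives $\Delta^iy=O(k^{A-i})$ for $i\le I+2$. So
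this bound holds for every $i$, and the integers $\Delta^{A+1}y$ vanish for
large $k$. Thus $y$ agrees with a polynomial for large $k$. By \eqref{ode} it
does so for all $k\ge k_0$, since $\gamma$ does not vanish there. Then $S_{n+m}$
is a polynomial by \eqref{R2}.

In every case, therefore, $S_j$ and $T_j$ are polynomials of degree at most
$j+1$.

\emph{Step 2: linear recurrences.} We use Hankel determinants, as in the
classical rationality criteria of Borel and P\'olya. Since
$f_k(e^h)=\sum_jS_j(k)h^j/j!$, the Laurent polynomial $\Delta^if_k$ has a zero
of order at least $i-1$ at $z=1$. Hence
\[
\mathcal H_n=\det(f_{k_0+i+j})_{0\le i,j<n}=\det(\Delta^{i+j}f_{k_0})_{0\le i,j<n}
\]
has a zero of order at least $n(n-2)$ there. Its exponents are $O(n^2)$, and
$\|\mathcal H_n\|\le e^{O(n\log n)}$. By Lemma~\ref{jensen}, $\mathcal H_n=0$
for large $n$. So $(f_k)$ satisfies a linear recurrence over $\Q(z)$. Let
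$\Pi(T,z)$ be its minimal polynomial, monic in $T$.

The $\Z[z,z^{-1}]$-module spanned by the shifts of the sequence embeds, through
the initial terms, in a free module of finite rank. So the shift is integral
over $\Z[z,z^{-1}]$, and by Gauss's lemma the coefficients of $\Pi$ lie in this
ring. For transcendental $z$ on the unit circle, the numerical sequence $f_k(z)$
has minimal polynomial $\Pi(\cdot,z)$ and is $O(k)$. So all zeros of
$\Pi(\cdot,z)$ have modulus at most $1$, and Theorem~\ref{known}(v) applies. It
shows that $\Pi$ divides a product of powers of $T$ and of binomials $T^N-z^a$,
with one $N\ge1$ and finitely many $a\in\Z$. The same argument applies to
$(g_k)$.

Consequently, on a progression $k=k_1+Nt$, both $f_k$ and $g_k$ are finite sums
$\sum_a\phi_a(t,z)z^{at}$. Each $\phi_a$ is a polynomial in $t$ whose
coefficients are Laurent polynomials divided by products of differences
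$z^a-z^{a'}$. So there are $L,e\ge1$ such that, on this progression,
\begin{equation}\label{sparse}
\text{all exponents of $(1-z^L)^ef_k$ and $(1-z^L)^eg_k$ have the form
$at+O(1)$,}
\end{equation}
with $a$ in a fixed finite set.

\emph{Step 3: the number of zeros and poles is bounded.} Let $k$ be in the
progression. Put
\[
F^*(u)=\prod_{i=0}^eF(u-iL)^{(-1)^i\binom ei},
\]
and let $F$ be $W_k$, $1-W_k$ or $W_k/(W_k-1)$. By \eqref{sparse}, $F^*$ has a
bounded number of distinct zeros and poles, and it is not constant. Its
logarithmic derivative then has a bounded number of zeros. By Rolle's theorem,
$F^*=1$ at a bounded number of real points.

Call a zero $n$ of $W_k$ \emph{inner} if $n-L,\dots,n-eL$ are zeros too. Then
$1-W_k=1$ at all these points, so $(1-W_k)^*(n)=1$. Hence the number of inner
zeros is bounded. By \eqref{sparse}, in each residue class modulo $L$ the
coefficients of $f_k$ are given by a bounded number of polynomial pieces of
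degree less than $e$. So their sign changes a bounded number of times, and the
number of zeros that are not inner is also bounded. The same argument bounds the
number of zeros of $1-W_k$, where $W_k=1$, and the number of poles, where
$W_k/(W_k-1)=1$. By Theorem~\ref{known}(iii), $\|f_k\|$ and $\|g_k\|$ are
bounded on the progression.

\emph{Step 4: conclusion.} Split the exponents of $f_k$ into clusters at the
gaps longer than $eL$. The clusters have bounded length, and the lowest exponent
of each survives in $(1-z^L)^ef_k$. So all exponents of $f_k$, and likewise of
$g_k$, have the form $at+O(1)$. For infinitely many $k$, therefore, $f_k$ and
$g_k$ are given by fixed finite sums $\sum\pm z^{\omega k+b}$. The corresponding
formulas for $S_j$ and $T_j$ are polynomial identities by Step~1, so they hold
for all $k\ge k_0$. The power sums and $\gamma$ determine $W_k$ and $1-W_k$, and
the result follows.
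\end{proof}

We can now list the possible factors in one direction.

\begin{proposition}\label{local}
For $k\ge k_0$ the following statements hold.
\begin{itemize}
\item[(i)] Let $d$ be axial, say $\mu=0$. After a translation,
$W_k=x(r)/x(r')$, where $x$ is a M\"obius function of $r^\nu$, $\nu\in\{1,2\}$,
with rational zeros and poles.
\item[(ii)] Let $d$ be oblique and $m=1$. Then
\begin{equation}\label{w}
W_k=\frac{w-\kappa}{w+\kappa},\qquad w=\alpha X+\beta Y-\alpha\beta\kappa+c,
\qquad \alpha=\pm1\ \text{ or }\ \beta=\pm1,
\end{equation}
with $\alpha,\beta,c\in\Q$.
\item[(iii)] Let $d$ be oblique and $m=2$. After a translation of $u$, and for
some rational $b_1,b_2,b$, the function $W_k$ equals
\begin{equation}\label{two}
\frac{u^2-(v_1k+b_1)^2}{u^2-(v_2k+b_2)^2}\qquad\text{or}\qquad
\frac{(u^2-v_1^2(k+b)^2)(u^2-v_2^2)}{(u^2-v_2^2(k+b)^2)(u^2-v_1^2)},
\end{equation}
with $v_1v_2\ne0$ in the second case.
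\end{itemize}
\end{proposition}

\begin{proof}
(i) Write $W_1=\Phi(r)$, so that $W_k=\Phi(r)\Phi(r+1)\cdots\Phi(r'-1)$. The
number of zeros and poles of $W_k$ is bounded, so the orders of $\Phi$ add up to
zero in each class modulo $1$. Hence $\Phi(r)=x(r)/x(r+1)$ for a nonconstant
rational function $x$ with rational zeros and poles. By
Proposition~\ref{linear}, $x(r')-x(r)$ splits into linear factors over $\Q$. So
all solutions $r'$ of $x(r')=x(r)$ are affine functions of $r$ over $\Q$. They
form a finite group, which must be trivial or generated by a reflection. This
proves (i).

Let $d$ be oblique, so that $\deg\gamma=m$. Fix a speed $\omega$ and put
$y=u-\omega k$. Let $P_\omega(y)$, $Q_\omega(y)$, $R_\omega(y)$ collect the
factors of $P,Q,R$ with this speed. Let $k\to\infty$ in $Q=P+\gamma R$ with $y$
fixed. The three terms have the same total degree. So those among
$P_\omega,Q_\omega,R_\omega$ of least degree satisfy a linear relation with
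nonzero coefficients. Since they are coprime, a speed that occurs is of one of
two kinds. Either it occurs in only one of $P,Q,R$, or
$P_\omega,Q_\omega,R_\omega$ have the same positive degree and satisfy such a
relation. In the second case we call it \emph{shared}.

Let $\hat P,\hat Q,\hat R$ be the sums of $z^b$ over the zeros $b$ of
$P_\omega,Q_\omega,R_\omega$, and let $c_3=z^\omega+z^{-\omega}$. By unique
factorization in $\Q[u,k]$, \eqref{recd} gives
\begin{equation}\label{speed}
(c_3-c_1)(\hat P-\hat Q)=(c_2-c_1)(\hat R-\hat Q).
\end{equation}
So a speed occurring only in $P$ is $\pm v_1$, a speed occurring only in $Q$ is
$\pm v_2$, and no speed occurs only in $R$. For a shared speed, the numbers
$v_1^2,v_2^2,\omega^2$ are distinct.

We claim that, for a shared speed and after a translation of $y$,
\begin{equation}\label{shared}
Q_\omega=y^2-v_1^2,\qquad P_\omega=y^2-v_2^2,\qquad R_\omega=y^2-\omega^2 .
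\end{equation}
Put $z=e^h$ and $\Psi=(\hat P-\hat Q)/(c_2-c_1)$. Then $h\Psi$ is a nonzero
power series in $h$. Let $\mathcal L$ be the formal Laplace transform,
$\mathcal Lh^j=j!\,y^{-j-1}$. Define $\psi=-\mathcal L(h\Psi)$ and
\[
E(v)=\exp\Bigl(-\mathcal L\,\frac{(2\cosh vh-2)\Psi}{h}\Bigr)
=\exp\Bigl(v^2\psi+\frac{v^4}{12}\psi''+\frac{v^6}{360}\psi''''+\cdots\Bigr).
\]
Since $\log(1-b/y)=-\mathcal L((e^{bh}-1)/h)$, equation \eqref{speed} shows that
$Q_\omega,P_\omega,R_\omega$ are in the ratio $E(v_1):E(v_2):E(v_3)$, where
$v_3=\omega$. Hence $\sum_il_iE(v_i)=0$ for some nonzero constants $l_i$.

Let $\psi=\psi_0y^{-\sigma}+\cdots$ with $\psi_0\ne0$ and $\sigma\ge1$. The
terms in $y^0$ and $y^{-\sigma}$ give $\sum l_i=\sum l_iv_i^2=0$, and therefore
$\sum l_iv_i^4\ne0$. So the leading terms in $\psi''/12+\psi^2/2$ must cancel,
which forces $\sigma=2$ and $\psi_0=-1$. After a translation,
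$\psi=-y^{-2}+\chi$ with $\chi=O(y^{-4})$. If $\chi=\chi_0y^{-j}+\cdots$ with
$\chi_0\ne0$ and $j\ge4$, then
\[
E(v)=1+v^2\psi+v^4\chi_0\Bigl(\frac{j(j+1)}{12}-1\Bigr)y^{-j-2}+O(y^{-j-3}),
\]
contrary to the linear relation. Thus $\chi=0$ and $E(v)=1-v^2/y^2$, which
proves \eqref{shared}.

Let $P_*,Q_*$ be the products of the factors of $P,Q$ whose speeds are not
shared. They have degree $m$. Dividing $Q=P+\gamma R$ by the shared factors of
$Q$ gives
\[
Q_*=P_*\prod_\omega\Bigl(1+\frac{\delta}{Q_\omega}\Bigr)
+\gamma\prod_\omega\Bigl(1+\frac{v_1^2-\omega^2}{Q_\omega}\Bigr),
\]
with products over the shared speeds. Expand this identity in homogeneous
functions of $(u,k)$ of decreasing degree, and denote top forms by a bar. Degree
$m$ gives $\bar Q_*=\bar P_*+\bar\gamma$. Degree $m-2$ shows that
\begin{equation}\label{poles}
\sum_\omega\frac{\delta\bar P_*+(v_1^2-\omega^2)\bar\gamma}{(u-\omega k)^2}
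\quad\text{is a polynomial.}
\end{equation}

(ii) For $m=1$ the numerators in \eqref{poles} are nonzero linear forms, so no
speed is shared. As $\gamma(0)=0$, we get $P=u-\omega_1k-b$ and
$Q=u-\omega_2k-b$ with $\omega_i=\pm v_i$. Put
$g=\omega_1-\omega_2\in\{\pm\lambda,\pm\mu\}$. Since
$(\omega_1+\omega_2)g=\lambda\mu$, the function $w=(P+Q)/(2g)$ has the form
\eqref{w}.

(iii) For $m=2$, the coefficient of $uk$ is $0$ or $\pm2v_1$ in $\bar P_*$, and
$0$ or $\pm2v_2$ in $\bar Q_*$. These coefficients are equal, so they vanish.
Thus $\bar P_*=u^2-v_1^2k^2$ and $\bar Q_*=u^2-v_2^2k^2$. If no speed is shared,
then $Q_*-P_*=\gamma$ does not depend on $u$, and we obtain the first function
in \eqref{two}.

Otherwise, the numerators in \eqref{poles} are $\delta(u^2-\omega^2k^2)$. So the
only shared speed is $0$, and $v_1v_2\ne0$. After a translation,
\[
Q_*(u^2-v_1^2)=P_*(u^2-v_2^2)+\gamma u^2 .
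\]
Then $u^2$ divides $v_1^2Q_*-v_2^2P_*$, which therefore equals $\delta u^2$, and
$Q_*-P_*=\gamma+\delta$. Hence $P_*=u^2-v_1^2G$ and $Q_*=u^2-v_2^2G$ with
$G=1+\gamma/\delta$. As $P_*$ splits, $G=(k+b)^2$. This gives the second
function.
\end{proof}

\section{Proof of the classification}

We prove Theorem~\ref{main}(i) in each case of Lemma~\ref{stab}. By
Proposition~\ref{linear}, $U_k$ agrees for $k\ge k_0$ with a rational function
of $(X,Y,k)$, which must then satisfy the recurrence in \eqref{rec} identically.
Since $V_k\ne0$ for $k\ge1$, the recurrence determines $U_{k-1}$ from $U_k$ and
$U_{k+1}$. So the agreement extends to all $k\ge0$. In particular, the
polynomials $\gamma$ vanish at $k=0$ and at no positive integer.

If $D$ consists of one axial direction, Proposition~\ref{local}(i) gives family
(I) with constant $\xi$ and $\zeta$. This settles case (C).

\subsection*{Case (B)}

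Let $p_d=-\lambda_d/\mu_d$ be the slope of $d$. Put $z=Y/X$ and
$K(z)=\prod_{d\in D}(z-p_d)=\sum_iK_iz^i$. By \eqref{topV}, the polynomial
\[
-zK^2\sum_{d\in D}\frac{p_d}{(z-p_d)^2}=zK(zK')'-(zK')^2
=\sum_{i<j}(j-i)^2K_iK_jz^{i+j}
\]
is a monomial. Its lowest term comes from the two lowest terms of $K$, and its
highest term from the two highest. So $K$ has exactly two terms. Its zeros are
real, distinct and nonzero. Hence there is either one slope or a pair of
opposite slopes.

Suppose that there is one slope. For the second function in \eqref{two} we have
$\gamma=\delta((k+b)^2-1)$. Since $\gamma(0)=0$ and $\gamma(2)\ne0$, we get
$b=1$, which is family (III). For the first function, $\gamma(0)=0$ means that
$b_2=\pm b_1$. Transposition changes the sign of $v_2$, so we may assume that
$b_2=-b_1$. Then
\begin{equation}\label{one}
U_{k,d}=\frac{(\lambda r+\mu s-b_1)(\lambda r'+\mu s'+b_1)}
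{(\lambda r'+\mu s-b_1)(\lambda r+\mu s'+b_1)},
\end{equation}
which is family (I) with $\nu=1$.

Suppose that there are two slopes. Take $u=\lambda X+\mu Y$ and
$\tilde u=\lambda X-\mu Y$. Translate so that both factors $W=P/Q$ and
$\tilde W=\tilde P/\tilde Q$ of $U_k$ have the form \eqref{two}. By
Lemma~\ref{stab}, $\tilde\gamma=-\gamma$, and
\[
\frac{V_k}{(1-W)(1-\tilde W)}=\frac1{1-W}+\frac1{1-\tilde W}-1
\]
has only axial factors. The second function in \eqref{two} would produce a pole
along $u=0$ or $\tilde u=0$, so it does not occur. The right side is then
$(P-\tilde Q)/\gamma$, and $P-\tilde Q=4\lambda\mu XY+\phi(k)$ for a polynomial
$\phi$. Hence $\phi=0$. This gives $\tilde Q=P(\tilde u)$ and
$\tilde P=\tilde Q+\gamma=Q(\tilde u)$, so $U_k=W(u)/W(\tilde u)$. As before we
may assume that $W$ is given by \eqref{one}. We obtain family (I) with $\nu=2$,
$\xi(s)=(\mu s-b_1)^2/\lambda^2$ and $\zeta(s)=(\mu s+b_1)^2/\lambda^2$.

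\subsection*{Case (A)}

Each oblique direction in $D$ contributes one factor \eqref{w}. For an axial
direction, $m=1$ means that $x$ is proportional to $(r^\nu-c^\nu)^{\pm1}$ in
Proposition~\ref{local}(i). It therefore contributes $\nu\le2$ factors of the
form \eqref{w}, with a common pair $(\alpha,\beta)$ equal to $(\pm1,0)$ or
$(0,\pm1)$. Thus
\[
U_k=\prod_{t=1}^n\frac{w_t-\kappa}{w_t+\kappa},\qquad
V_k=\frac{kH}{\prod_t(w_t+\kappa)},\qquad
H=\frac{\prod_t(w_t+\kappa)-\prod_t(w_t-\kappa)}{2\kappa},
\]
where $w_t=\alpha_tX+\beta_tY-\alpha_t\beta_t\kappa+c_t$. By (L) and
Lemma~\ref{stab}, for each $k\ge1$ the polynomial $H$ is a function of $X$ times
a function of $Y$. Put $\bar w_t=\alpha_tX+\beta_tY$. The top form of $H$ in
$(X,Y)$ is $\prod_t\bar w_t\cdot\sum_t1/\bar w_t\ne0$. So the degrees $n_1,n_2$
of $H$ in $X,Y$ do not depend on $k$, and
\[
n_1+n_2=n-1 .
\]
If $\nu\ge1$ of the $\alpha_t$ vanish, this top form is divisible by exactly
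$Y^{\nu-1}$, so $n_2=\nu-1$. If also $\nu'\ge1$ of the $\beta_t$ vanish, then
$n=\nu+\nu'-1$, which is impossible. By transposition we may thus assume that
all $\beta_t\ne0$. We may also assume that some direction in $D$ is oblique.

Put $q_t=1/\beta_t$, $p_t=-\alpha_t/\beta_t$ and $\eta_t=-c_t/\beta_t$. The last
condition in \eqref{w} becomes
\begin{equation}\label{type}
q_t=\pm1\qquad\text{or}\qquad q_t=\pm p_t .
\end{equation}
The reversals allow us to change the signs of all the $q_t$ and, independently,
of all the $p_t$.

As polynomials in $Y$, the products $\prod_t(w_t\pm\kappa)$ have the zeros
$p_tX+\alpha_t\kappa+\eta_t\mp q_t\kappa$, and their difference has degree
$n-1-n_1$. So the power sums of their zeros agree up to the exponent $n_1$.
Hence
\[
\sum_tq_t(p_tX+\alpha_t\kappa+\eta_t)^j\equiv0\pmod{\kappa^2},\qquad
0\le j<n_1 .
\]
Since $q_t\alpha_t=-p_t$, the coefficient of $\kappa X$ for $j=2$ would give
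$\sum p_t^2=0$. Therefore $n_1\le2$, and
\begin{equation}\label{sums1}
\sum q_t=0\ \text{ if }n_1\ge1;\qquad
\sum p_t=\sum q_tp_t=\sum q_t\eta_t=0\ \text{ if }n_1=2 .
\end{equation}

Two patterns lead to the transpose of family (I). A factor with $q_t=1$ equals
$(s-p_tr-\eta_t)/(s'-p_tr-\eta_t)$, and a factor with $q_t=-1$ equals
$(s'-p_tr'-\eta_t)/(s-p_tr'-\eta_t)$. So $q=(1,-1)$ gives this family with
$\nu=1$. If $q=(1,1,-1,-1)$ and $n_1=2$, then \eqref{sums1} gives
$p_1+p_2=p_3+p_4=0$ and, after a translation of $Y$,
$\eta_1+\eta_2=\eta_3+\eta_4=0$. This gives the family with $\nu=2$.

\medskip\noindent\emph{One direction is axial.} It gives $\nu$ factors with
$p_t=0$ and, after a reversal, $q_t=1$. There are $n-\nu=n_1$ oblique factors.

Let $n_1=1$. If $\nu=1$, then $q=(1,-1)$. If $\nu=2$, then for large $k$ the
axial part of $U_k$ equals $1$ on a line $Y=\text{const}$. By (L), $V_k$
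vanishes on this line. So the single oblique factor would equal $1$ there, which
is impossible.

Let $n_1=2$. By \eqref{sums1} the oblique factors satisfy $p_2=-p_1$ and
$q_1=q_2=-\nu/2$. For $\nu=2$ this is the second pattern above. For $\nu=1$,
\eqref{type} gives $p_1=\pm\frac12$. We translate so that $\eta_1=\eta_2=0$, and
then \eqref{sums1} gives $\eta_3=0$. The $w_t$ are $X-2s$, $-X-2s'$ and $Y$,
which is family (IV).

\medskip\noindent\emph{All directions are oblique.} Now the $p_t$ are distinct
and nonzero. Transposition replaces $(q_t,p_t)$ by $(-q_t/p_t,1/p_t)$ and
exchanges the alternatives in \eqref{type}. So $n_2\le2$, and
\begin{equation}\label{sums2}
\sum q_t/p_t=0\ \text{ if }n_2\ge1;\qquad \sum 1/p_t=0\ \text{ if }n_2=2 .
\end{equation}
We may assume that $n_1\ge n_2$. There are six cases.

\smallskip\noindent$(n_1,n_2)=(0,0)$. Up to symmetries $w_1=X+\beta s$. This is
family (I) with $\nu=1$ and $\zeta=\infty$.

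\smallskip\noindent$(1,0)$. Here $q_2=-q_1$. Either $q=\pm(1,-1)$, or
\eqref{type} gives $p_2=-p_1$ and $\alpha_1=\alpha_2=\pm1$. In the latter case
the $w_t$ are $X\pm\beta s$ up to symmetries. This is family (I) with $\nu=2$
and $\zeta=\infty$.

\smallskip\noindent$(2,0)$. Two of the three indices satisfy the same
alternative in \eqref{type}. If it is the first, we may take $q=(1,1,-2)$, and
then $\sum(q_t-1)p_t=-3p_3\ne0$. Otherwise we may take $q_1=p_1$ and
$q_2=\pm p_2$. The plus sign gives $q_3=p_3$ and $\sum q_tp_t>0$. The minus sign
gives $\sum q_tp_t=2q_3p_3\ne0$. Each possibility contradicts \eqref{sums1}.

\smallskip\noindent$(1,1)$. After a transposition two of the $q_t$ are $\pm1$.
So we may take $q=(1,1,-2)$ and $p_3=2$. By \eqref{sums2},
$p_1+p_2=p_1p_2=:\sigma\ne0$. After a translation, $w_1=Y-p_1r$, $w_2=Y-p_2r$
and $w_3=X-s/2+c$. With $g=3\kappa/2+c$,
\[
H=w_1w_2+(w_1+w_2)w_3+\kappa^2=(2-\sigma/2)\,rY+2gY-\sigma gr+\kappa^2 .
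\]
This is a function of $r$ times a function of $Y$ only if
$(2-\sigma/2)\kappa^2=-2\sigma g^2$. As this holds for all $k$, we get $c=0$ and
$\sigma=-\frac12$. So $\{p_1,p_2\}=\{-1,\frac12\}$, which is family (II).

\smallskip\noindent$(2,1)$. If three of the $q_t$ are $\pm1$, then up to order
and sign $q$ is $(1,1,-1,-1)$ or $(1,1,1,-3)$. The first is the second pattern
above, and the other contradicts $\sum(q_t-1)p_t=0$.

If three of the ratios $q_t/p_t$ are $\pm1$, then by \eqref{sums2} the ratios
form one of the same two vectors. The vector $(1,1,1,-3)$ contradicts
$\sum(q_t-p_t)=0$. The vector $(1,1,-1,-1)$ gives $p_1+p_2=p_3+p_4=0$ and
$\sum q_tp_t=2(p_1^2-p_3^2)\ne0$.

In the remaining situation we may take $q_1=1$, $q_2=\pm1$, $q_3=p_3\ne\pm1$ and
$q_4=\pm p_4$. If $q_2=1$ and $q_4=p_4$, then $\sum q_tp_t=2+p_3^2+p_4^2>0$. If
$q_2=1$ and $q_4=-p_4$, then $p_3-p_4=-2$ and $0=\sum q_tp_t=-3(p_3+p_4)$, so
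$p_3=-1$. If $q_2=-1$, then $q_4=p_4=-p_3$ and $p_2=-p_1$. Now \eqref{sums2}
gives $p_1=-1$, and $\sum q_tp_t=0$ gives $p_3^2=1$. All three possibilities are
contradictory.

\smallskip\noindent$(2,2)$. Here
\begin{equation}\label{five}
\sum(q_t-1)p_t=\sum(q_t-1)/p_t=0 .
\end{equation}
Up to symmetries $q_1=q_2=1$ and $q_3=\pm1$. Suppose that three of the $q_t$
equal $1$, say the first three. Then $q_4+q_5=-3$, and \eqref{five} gives
$p_5=-p_4$. So both $p_1,p_2,p_3$ and their reciprocals have sum zero. This
forces $p_1^2+p_2^2+p_3^2=0$, which is impossible.

Otherwise $q_3=-1$, $q_4+q_5=-1$ and $q_4,q_5\ne\pm1$. We may take $p_4=q_4$ and
$p_5=\pm q_5$. Put $\theta=q_4q_5$, so that $(q_4-q_5)^2=1-4\theta$. For the
plus sign, \eqref{five} gives $2p_3=2-2\theta$ and $2/p_3=2+1/\theta$, so
$\theta\in\{\frac12,-1\}$. For the minus sign it gives $p_3=q_5-q_4$ and
$2/p_3=(q_4-q_5)/\theta$, so $\theta=\frac12$. Thus $(q_4-q_5)^2$ is $-1$ or
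$5$, which is impossible for rational numbers.

This completes the proof of Theorem~\ref{main}.\qed

\section{Accurate computations and examples}

Families (II), (III) and (IV) each provide STP matrices that allow accurate
computations. We write $(x)_k=x(x+1)\cdots(x+k-1)$.

\begin{corollary}
Let $N,n,\lambda,\mu,c$ be positive integers, and let $v_1,v_2$ be as in
\eqref{uv}. The following matrices are STP:
\begin{itemize}
\item[(a)] $\Bigl(\dfrac{(i+j-1)!}{(2i-j)!\,(2j-i)!}\Bigr)_{N\le i,j\le2N}$;
\item[(b)] $\Bigl(\dfrac{u_{ij}}{(u_{ij}^2-v_1^2)(u_{ij}^2-v_2^2)}\Bigr)_{0\le i,j<n}$,
where $u_{ij}=\lambda i+\mu j+c$ and $c>v_1$;
\item[(c)] $\Bigl(\dfrac{(N-j)^i}{(N-j-i/2)_{i+1}}\Bigr)_{0\le i,j<n}$, where
$N>3(n-1)/2$.
\end{itemize}
Their bidiagonal factorizations, eigenvalues, singular values and inverses can
be computed with HRA.
\end{corollary}

\begin{proof}
The entries are positive. In (a) and (b), the polynomials $P$, $Q$ and $Q-P$ of
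(II) and (III) are positive on every block with $k\ge1$. Matrix (c) comes from
(IV) by reversing the columns. Before the reversal, $P<0$, $Q<0$ and $Q-P>0$ on
these blocks. After it, $V=1-Q/P>0$. By Proposition~\ref{conv} and \eqref{prod},
all contiguous minors are positive, so the matrices are STP. With the indices
renumbered from zero, \eqref{piv} expresses the bidiagonal factorization through
products and quotients of integers and half-integers, which are obtained
exactly. The algorithms of \cite{K1,K2} then apply.
\end{proof}

We finish with some exact examples. The first array in \eqref{bessel} belongs to
family (I), with $\nu=2$, $X=i+\frac12$, $\xi(s)=(s+\frac12)^2$ and
$\zeta=\infty$. Substitution in \eqref{piv} gives
$\pi_{ij}=2^{-j}(2i)!/(2i-j)!$ for $i\ge j$, in agreement with the pivots of
\cite{DOP}. The second array belongs to (I) with $\nu=1$, $\xi(s)=s$ and
$\zeta(s)=(s-1)/2$. In \eqref{piv} the factor $\xi(s)-\zeta(s')$ equals
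$(j-2l+1)/2$. It vanishes for some $l$ exactly when $j$ is odd, which matches
the zero pivots found in alternate columns in \cite{DOP}. The Vandermonde array
$(i^j)$ belongs to (I) with $\nu=1$, $\xi=0$ and $\zeta=\infty$.

Theorem~\ref{main} also rules out product formulas. The cross ratio of the
squared binomial coefficients $\binom ij^2$ is $(i-j)^2/(i-j+1)^2$, and that of
the Narayana numbers $\frac1i\binom ij\binom i{j-1}$ is $(i-j)/(i-j+2)$. Both
have one oblique direction and $m_1=1$, and neither has the form \eqref{w}. So
these arrays are not round on any sector, although their entries have only small
prime factors.

Finally, for family (IV) formula \eqref{prod} becomes the following identity of
rational functions of $y$, in which $0^0=1$:
\begin{equation}\label{newdet}
\det\Bigl(\frac{(y+j)^i}{(y+j-i/2)_{i+1}}\Bigr)_{0\le i,j<n}
=\prod_{k=0}^{n-1}\frac{(-k/2)^k\,(2k)!}{(y-k/2)_{2k+1}\,(2y+2k)_k}.
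\end{equation}
For $n=3$ and $y=2$ both sides equal
\[
\det\begin{pmatrix}1/2&1/3&1/4\\8/15&12/35&16/63\\2/3&3/8&4/15\end{pmatrix}
=-\frac1{56700}=-\frac1{2^2\cdot3^4\cdot5^2\cdot7}.
\]

\end{document}
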